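# Maximal Expressivity Is Hard to Recognize for Graph Neural Networks Between Triangle Counting and $k$-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask on which graphs a given graph neural network (GNN) is maximally expressive. Our results apply to every architecture that determines the Weisfeiler-Leman (WL) color and the triangle count of each node and is bounded by $k$-WL for some $k$. We prove that it is coNP-hard to decide whether such an architecture distinguishes a given graph from all non-isomorphic graphs, even if the degree is bounded by a large constant. Unless the polynomial hierarchy collapses, no inclusion-maximal class on which the architecture is maximally expressive is in NP. In particular, for every fixed $k\ge2$, identification by $k$-WL is coNP-complete on these bounded-degree graphs, and $k$-WL equivalence has no polynomial time canonization unless the hierarchy collapses. It is also NP-hard to tell WL dimension at most $2$ from WL dimension above $n^{1/9}$. All results follow from one construction, which turns the satisfying assignments of a Boolean circuit into exactly one class of indistinguishable graphs.

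## 1 Introduction

We study the graphs on which a given GNN is maximally expressive. For message passing graph neural networks (MPNNs) these are well understood. MPNNs have the expressivity of WL (Morris et al., 2019; Xu et al., 2019), and one can test in near-linear time whether WL distinguishes a graph from all others (Arvind et al., 2015; Kiefer et al., 2015). Bause et al. (2025) designed a graph transformation, CAT, that makes MPNNs maximally expressive on outerplanar graphs. They point out that for the many architectures stronger than WL, the exact classes with this property are largely unknown. They also suggest sparse graphs, such as those of bounded expansion, as a next target. We show that the missing characterizations face a complexity barrier. The barrier appears as soon as a network can count triangles, and already on graphs of bounded degree.

The exact class can be made precise in two ways. One can ask for the graphs that an architecture *identifies*, that is, distinguishes from every non-isomorphic graph. One can also ask for a class on which it is maximally expressive and which cannot be enlarged. We prove hardness for both.

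To do so, we construct one graph for each satisfying assignment of a circuit. These graphs are pairwise non-isomorphic, and $k$-WL confuses all of them. Yet WL together with triangle counts separates them from *every other graph*. Each architecture between these two tests therefore has an equivalence class in bijection with the satisfying assignments.

**Main contributions.** We realize the solution set of every satisfiable circuit as an equivalence class of bounded-degree graphs (Theorem 1). We deduce that, for all architectures between triangle counting and $k$-WL, identification is coNP-hard, and no maximal class is in NP unless the polynomial hierarchy collapses (Theorem 2). Under standard complexity assumptions, this rules out polynomial time identification tests and canonization for $k$-WL for every fixed $k\ge 2$ (Corollaries 1 and 2).

## 2 Discussion and Related Work

The closest work concerns identification by $k$-WL. Fuhlbrück et al. (2021) decide it in polynomial time for $k=2$ and color classes of size at most four. Lichter et al. (2025) do so for every fixed $k$ and color classes of size at most five, and for bounded color classes with abelian automorphism groups. They also prove P-hardness for fixed $k\geq 2$, and NP-hardness when $k$ is part of the input. To our knowledge, no hardness beyond P was known for any fixed $k$. Our graphs have bounded color classes, and their local groups are nilpotent of class two. So the restriction to abelian groups cannot be dropped unless P = NP.

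Otto (1997) showed that the WL invariant can be inverted in polynomial time, which gives a canonical graph in each WL equivalence class. He raised the same problem in higher dimensions. Grohe (1998) proved hardness for the corresponding logics *without* counting. We are not aware of an earlier result with counting, which is the case that corresponds to $k$-WL.

Positive results exist for restricted classes. CAT handles outerplanar graphs, PlanE handles planar graphs (Dimitrov et al., 2023), and each proper minor-closed class is identified by $k$-WL for some $k$ (Grohe, 2012). Coste et al. (2026) invert WL on connected rooted outerplanar graphs. Our results do not conflict with such sufficient conditions. They concern exact ones.

We use several known ideas. Hiding a parity bit that can be moved away from pebbles is due to Cai et al. (1992); see also Dawar & Richerby (2007). Graphs built from cosets appear in Berkholz & Grohe (2017), and Ó Conghaile (2022) studies WL through presheaves. It is classical that lifting a torsor through a central extension meets an obstruction in second cohomology (Serre, 1997), and that for Heisenberg groups this obstruction is a cup product. The link between canonical forms and single-valued NP functions goes back to Blass & Gurevich (1984) and Fortnow & Grochow (2011). Our contribution is to use the obstruction to impose arbitrary equations on the hidden bits while keeping them hidden, and to exclude all other graphs by triangle counts.

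## 3 Preliminaries

Graphs are finite, simple and undirected, and have no attributes unless we call them colored. Graph classes are closed under isomorphism.

**Weisfeiler-Leman.** Let $\chi_0$ be constant and $\chi_{r+1}(v)=(\chi_r(v),\{\!\{\chi_r(u)\mid u\in N(v)\}\!\})$. The *stable color* of $v$ is the sequence $\chi(v)=(\chi_r(v))_r$. It determines the multiset of stable colors of the neighbors of $v$. With $\operatorname{tri}(v)$ the number of triangles containing $v$, define
$$\mathrm{WL}^\triangle(G)=\{\!\{(\chi(v),\operatorname{tri}(v))\mid v\in V(G)\}\!\}.$$
The triangle counts enter only at the readout.

By $k$-WL we mean the folklore version, so our $2$-WL is the test often called $3$-WL in the GNN literature. It distinguishes every pair that $\mathrm{WL}^\triangle$ distinguishes. The *WL dimension* of $G$ is the least $k$ such that $k$-WL identifies $G$.

We use the *bijective game* with $k+1$ pairs of pebbles on graphs $G$ and $H$. In each round Spoiler lifts a pair, Duplicator chooses a bijection $\theta\colon V(G)\to V(H)$, and Spoiler places the pair on some $v$ and $\theta(v)$. The graphs are not distinguished by $k$-WL if and only if Duplicator can keep the pebbled map a partial isomorphism forever (Cai et al., 1992; Hella, 1996).

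**Expressivity.** A *graph embedding* $\phi$ is an isomorphism-invariant function on graphs. For an architecture, we let $\phi(G)$ list its outputs for all depths and weights. Following Bause et al. (2025), $\phi$ is *maximally expressive* on a class if it separates all non-isomorphic graphs in that class. A *maximal class* for $\phi$ is an inclusion-maximal class with this property. It contains exactly one isomorphism type for each value of $\phi$. Thus $\phi$ identifies $G$ if and only if $G$ lies in every maximal class.

We call $\phi$ *intermediate* if it distinguishes every pair that $\mathrm{WL}^\triangle$ distinguishes, and for some $k$ it distinguishes only pairs that $k$-WL distinguishes. Examples are:

- $k$-WL for $k\ge2$, and the higher-order networks that match it (Morris et al., 2019; Maron et al., 2019);
- MPNNs whose nodes receive the counts of a fixed finite set of patterns that includes the triangle (Barceló et al., 2021; Bouritsas et al., 2022);
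- subgraph GNNs that mark one node at a time. The marked node can compute its WL color and its triangle count, and these networks are bounded by $2$-WL (Frasca et al., 2022).

**Cochains.** Let $\Sigma$ be the sphere obtained by gluing an upper and a lower $\ell\times\ell$ grid of squares along their boundaries. Its *cells* are its vertices, edges and squares, of dimensions $0$, $1$ and $2$. We write $\sigma'\le\sigma$ if $\sigma'$ is a face of $\sigma$, allowing equality. The cells of $\Sigma\times\Sigma$ are pairs of cells, and their dimensions add.

A *$j$-cochain* maps the $j$-cells to $\mathbb F_2$. Its *coboundary* $\delta u$ assigns to each $(j+1)$-cell the sum of $u$ over its $j$-dimensional faces. For cochains $u,v$ on $\Sigma$, put $(u\otimes v)(\sigma,\tau)=u(\sigma)v(\tau)$, where a cochain is zero on cells of other dimensions. Then
$$\delta\delta=0,\qquad \delta(u\otimes v)=\delta u\otimes v+u\otimes\delta v .$$
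These operations also make sense for cochains given only on the faces of one cell. We use three standard facts (Hatcher, 2002).

- **(F1)** A $2$-cochain on $\Sigma$ is a coboundary if and only if its values sum to zero.
- **(F2)** For a $3$-cochain $\gamma$ on $\Sigma\times\Sigma$, the values of $\delta\gamma$ sum to zero. If $\delta\gamma=0$, then $\gamma$ is a coboundary, since $H^3(S^2\times S^2;\mathbb F_2)=0$.
- **(F3)** Suppose each cell of $\Sigma$ carries a two-element set and each relation $\tau'\le\tau$ carries a bijection between these sets, compatibly with composition. Then the sets can be identified with $\mathbb F_2$ so that all bijections become the identity. One identification can be prescribed. This holds because the sphere has no connected double cover.

We fix a vertex $v_0$ and an upper square $p_0$. Let $1_p$ be the indicator of a square $p$, and put $\omega=1_{p_0}$.

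## 4 Realizing Solution Sets as Weisfeiler-Leman Classes

This section proves our main construction.

**Theorem 1.** *There are a constant $\Delta$ and a polynomial time algorithm that, given a Boolean circuit $C$, an integer $k\ge2$ in unary and a satisfying assignment $x$ of $C$, outputs a graph $G_x$. This graph has $O(|C|^2k^8)$ nodes, maximum degree at most $\Delta$, and at most $\Delta$ nodes of each stable color. For fixed $C$ and $k$:*

1. *$G_x\cong G_y$ only if $x=y$.*
2. *$k$-WL does not distinguish $G_x$ and $G_y$, for any satisfying assignments $x,y$.*
3. *Every graph $H$ with $\mathrm{WL}^\triangle(H)=\mathrm{WL}^\triangle(G_x)$ is isomorphic to $G_y$ for some satisfying assignment $y$.*

Informally, we rewrite the circuit as bilinear equations (Section 4.1). Each variable becomes a parity bit hidden on the sphere. Each equation couples its variables through small non-abelian groups on the product of two spheres. Local pieces of this structure can be glued together only if the hidden bits satisfy the equations (Section 4.2). We then encode the structure as a graph whose triangle counts enforce all local rules (Section 4.3). Finally, we show that $k$-WL cannot read the hidden bits (Section 4.4). Throughout, $\ell=6k+7$.

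### 4.1 From Circuits to Bilinear Equations

**Definition 1.** A *bilinear system* has a set $I$ of variables and a set $M$ of equations. Each variable is *left* or *right*, and some variables are *pinned*. Each equation $m$ is given by a set $J_m$ of at most three pairs $(i,j)$ with $i$ left and $j$ right. Each variable occurs in at most five equations. Put
$$B_m(x,y)=\sum_{(i,j)\in J_m}x_iy_j .$$
A *root* is a vector $x\in\mathbb F_2^I$ with $B_m(x,x)=0$ for all $m$. A *solution* is a root whose pinned variables all equal $1$.

We may assume that $C$ consists of inputs, NAND gates and copy gates, each feeding at most two gates. For each input or gate $z$, introduce a left variable $u_z$ and a right variable $v_z$. Use the equations

- $u_z\cdot1+1\cdot v_z=0$ for every $z$;
- $u_{z'}v_{z''}+u_z\cdot1+1\cdot1=0$ if $z$ is the NAND of $z'$ and $z''$;
- $u_{z'}\cdot1+u_z\cdot1=0$ if $z$ copies $z'$;
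- $u_z\cdot1+1\cdot1=0$ if $z$ is the output.

Each symbol $1$ stands for a fresh pinned variable on the appropriate side. This is a bilinear system of size $O(|C|)$. Its solutions correspond bijectively to the satisfying assignments of $C$, and we identify the two.

For families $a=(a_i)$ and $a'=(a'_i)$ of cochains, we write $B_m(a,a')=\sum_{(i,j)\in J_m}a_i\otimes a'_j$. For $x\in\mathbb F_2^I$ and a cochain $\pi$, we write $x\pi=(x_i\pi)_i$. Thus $B_m(x\pi,y\rho)=B_m(x,y)\,\pi\otimes\rho$.

### 4.2 From Equations to Diagrams of Cosets

We attach a $1$-cochain $a_i$ on $\Sigma$ to each variable and a $2$-cochain $c_m$ on $\Sigma\times\Sigma$ to each equation. We only ever look at them through windows of constant size.

**Definition 2.** Order $I\cup M$ by $i\le m$ if $i$ occurs in $m$. A *window* is a triple $w=(q,\sigma,\tau)$ with $q\in I\cup M$ and cells $\sigma,\tau$ of $\Sigma$. Windows are ordered componentwise. The window $w$ *sees* the following bits:

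1. $a_i(e)$ for each left variable $i\le q$ and edge $e\le\sigma$;
2. $a_i(e)$ for each right variable $i\le q$ and edge $e\le\tau$;
3. if $q=m\in M$, the bit $c_m(\sigma',\tau')$ for each $2$-cell $(\sigma',\tau')\le(\sigma,\tau)$.

Let $E_w$ be the set of assignments $(a,c)$ to these bits, with the product
$$(a,c)(a',c')=(a+a',\;c+c'+B(a,a')).$$
Here $c$ and $B$ abbreviate $c_m$ and $B_m$, and the second coordinate is absent if $q\in I$. The *curvature* of $(a,c)$ is the pair
$$\alpha=\delta a,\qquad \gamma=\delta c+B(\delta a,a).$$
Let $N_w\subseteq E_w$ consist of the elements of curvature zero. For a root $x$, let $T^x_w\subseteq E_w$ consist of the elements with $\alpha=x\omega$ and $\gamma=0$.

Since $B$ is bilinear, $E_w$ is a group. For $w'\le w$, forgetting bits is a homomorphism $E_w\to E_{w'}$, written $t\mapsto t|_{w'}$. It commutes with taking curvature. A *global element* assigns values to all bits, and it restricts to an element of every $E_w$.

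There are $O(|C|\ell^4)$ windows. Each is comparable to a bounded number of others, and each $E_w$ has bounded size.

For roots $x,y$ and a $1$-cochain $\pi$ on $\Sigma$, put $d=x+y$. Let $\Phi_\pi$ be left multiplication by the global element with
$$a=d\pi,\qquad c_m=B_m(d,x)\,\pi\otimes\pi .$$
On the window $(q,\sigma,\tau)$, this map depends only on the values of $\pi$ on the edges of $\sigma$ and $\tau$.

**Lemma 1.** *Let $w=(q,\sigma,\tau)$.*

*(a) $N_w$ is a subgroup of $E_w$. Two elements have the same curvature if and only if they lie in the same left coset of $N_w$.*

*(b) For every root $x$, the set $T^x_w$ is a left coset of $N_w$. If $\delta\pi=\omega+1_p$ for a square $p\notin\{\sigma,\tau\}$, then $\Phi_\pi$ maps $T^x_w$ bijectively onto $T^y_w$.*

*Proof.* (a) Let $g=(a,c)$ and $s=(a',c')$. The elements $g$ and $gs$ have the same $\alpha$ if and only if $\delta a'=0$. In that case
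$$\gamma(gs)=\delta c+\delta c'+B(\delta a,a')+B(\delta a,a+a')=\gamma(g)+\delta c'.$$
So right multiplication by $s$ preserves the curvature of $g$ if and only if $\delta a'=0$ and $\delta c'=0$. This says exactly that $s\in N_w$, and both claims follow.

(b) On the faces of $\sigma$ and $\tau$ we have $\delta\pi=\omega$. Let $(a,c)\in T^x_w$, so that $\delta a=x\omega$ and $\delta c=B(x\omega,a)$. With $\kappa=B(d,x)$, the image of $(a,c)$ is
$$\big(a+d\pi,\;c+B(d\pi,a)+\kappa\,\pi\otimes\pi\big).$$
Its $\alpha$ is $y\omega$. Its $\gamma$ is
$$B(x\omega,a)+B(d\omega,a)+B(d\pi,x\omega)+\kappa(\omega\otimes\pi+\pi\otimes\omega)+B(y\omega,a)+B(y\omega,d\pi).$$
The three terms containing $a$ cancel, because $x+d+y=0$. The coefficient of $\pi\otimes\omega$ is $B(d,x)+\kappa=0$. The coefficient of $\omega\otimes\pi$ is
$$B(d,x)+B(y,d)=B(x,x)+B(y,y)=0 .$$
Hence $\Phi_\pi$ maps $T^x_w$ into $T^y_w$.

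A suitable $\pi$ exists for every $w$ by (F1). Starting from the root $0$, for which $T^0_w=N_w$, we see that every $T^y_w$ is nonempty. By (a) it is a left coset. Left multiplication maps left cosets onto left cosets, so $\Phi_\pi$ is a bijection. □

We now show that every structure that locally resembles $T^x$ comes from a solution.

**Definition 3.** A *diagram* $T$ consists of a set $T_w$ with a right action of $N_w$ for each window $w$, and a restriction map $T_w\to T_{w'}$ for each $w'\le w$. Restrictions compose, are the identity for $w'=w$, and satisfy $(ts)|_{w'}=t|_{w'}\,s|_{w'}$. The diagram is *principal* if each action is free and transitive. An isomorphism of diagrams is a family of bijections that commute with actions and restrictions.

For a variable $i$, let $w(i,\sigma)$ be $(i,\sigma,v_0)$ if $i$ is left and $(i,v_0,\sigma)$ if $i$ is right. A *marked diagram* is a principal diagram together with a bijection $T_{w(i,e)}\to\mathbb F_2$, the *marks*, for each pinned $i$ and each edge $e$. We require the following for each pinned $i$, square $\sigma$ and $t\in T_{w(i,\sigma)}$:

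$$\text{the marks of the restrictions of $t$ to the four windows $w(i,e)$, $e\le\sigma$, sum to $\omega(\sigma)$.}\tag{$*$}$$

Isomorphisms of marked diagrams must preserve marks.

For a solution $x$, the cosets $T^x_w$ form a marked diagram $T^x$, with the bits $a_i(e)$ as marks. Left multiplication by a global element commutes with actions and restrictions.

**Lemma 2.** *Every marked diagram $T$ is isomorphic to $T^y$ for exactly one solution $y$.*

*Proof.* **Step 1: coordinates.** We construct maps $\iota_w\colon T_w\to E_w$ that commute with restrictions and satisfy $\iota_w(ts)=\iota_w(t)s$.

Let $i$ be a left variable and $e$ an edge. For every cell $\tau$ we have $N_{(i,e,\tau)}=\mathbb F_2$. So the sets $T_{(i,e,\tau)}$ have two elements, and the restrictions between them are bijections. By (F3) we can label their elements consistently by $\mathbb F_2$. If $i$ is pinned, we choose the labels to agree with the marks. If $(q,\sigma,\tau)$ sees $a_i(e)$ and $t\in T_{(q,\sigma,\tau)}$, let the bit $a_i(e)$ of $\iota(t)$ be the label of $t|_{(i,e,\tau)}$. Right variables are treated symmetrically. This defines the first coordinate $a(t)$ of $\iota(t)$, and $a(ts)=a(t)+a(s)$.

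Next let $w=(m,\sigma,\tau)$, where $(\sigma,\tau)$ is a $2$-cell. This window sees exactly one bit of $c_m$. Fix $t_0\in T_w$ and set $\iota_w(t_0s)=(a(t_0),0)\,s$ for $s\in N_w$. This agrees with the first coordinate already defined. For $t$ in a larger window, let the bit $c_m(\sigma,\tau)$ of $\iota(t)$ be that of $\iota_w(t|_w)$.

Restrictions are homomorphisms, so the maps $\iota_w$ have both required properties. We may therefore assume that each $T_w$ is a left coset of $N_w$ in $E_w$, that restrictions forget bits, and that the marks are bits.

**Step 2: the equations hold.** By Lemma 1(a), curvature is constant on each $T_w$. It is also compatible with restrictions. For a left variable $i$ and a square $\sigma$, the value $\delta a_i(\sigma)$ on $T_{(i,\sigma,\tau)}$ is thus independent of $\tau$, because $\Sigma$ is connected. The same holds for right variables. Hence the curvatures combine to $2$-cochains $\alpha_i$ on $\Sigma$ and $3$-cochains $\gamma_m$ on $\Sigma\times\Sigma$.

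Take a $4$-cell $(\sigma,\tau)$ and any $(a,c)\in T_{(m,\sigma,\tau)}$. On this cell, $\delta(\delta c+B(\delta a,a))=B(\delta a,\delta a)$. Therefore
$$\delta\gamma_m=B_m(\alpha,\alpha).\tag{1}$$
Let $y_i$ be the sum of the values of $\alpha_i$. Summing (1) over all $4$-cells and using (F2) gives $B_m(y,y)=0$. For pinned $i$, condition $(*)$ gives $\alpha_i=\omega$, so $y_i=1$. Thus $y$ is a solution.

**Step 3: normalization.** By (F1) there are $1$-cochains $b_i$ with $\delta b_i=\alpha_i+y_i\omega$. We take $b_i=0$ for pinned $i$. Multiply all cosets from the left by the global element $(b,0)$. This gives an isomorphic marked diagram with $\alpha=y\omega$.

For the new diagram, (1) reads $\delta\gamma_m=B_m(y,y)\,\omega\otimes\omega=0$. By (F2), $\gamma_m=\delta c'_m$ for some $c'_m$. Left multiplication by $(0,c')$ now makes every $\gamma_m$ zero and changes neither $\alpha$ nor the marks. By Lemma 1(a), the result is $T^y$.

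**Uniqueness.** An isomorphism $T^x\to T^y$ acts on $T^x_{w(i,e)}=\mathbb F_2$ by adding some bit $b_i(e)$. It commutes with the restrictions from the windows $w(i,\sigma)$, so $\delta b_i=(x_i+y_i)\omega$. By (F1), $x_i=y_i$. □

### 4.3 From Diagrams to Graphs

An *arrow* $f\colon w\to w'$ is a triple $(w,w',s)$ with $w'\le w$ and $s\in N_{w'}$. In a diagram it acts by $f(t)=t|_{w'}\,s$. Its composition with $g=(w',w'',s')$ is $gf=(w,w'',s|_{w''}s')$, and $1_w=(w,w,1)$ is the identity. A diagram is the same as an assignment of maps to arrows that respects identities and composition.

Our graph has three copies of each $T_w$ (step 1) and represents arrows by paths between them (step 2). Additional nodes check composition (step 3) and freeness (step 4) through their triangle counts. Pendant paths replace colors (step 5).

**Definition 4.** Let $T$ be a marked diagram. The graph $G(T)$ is built from *parts*. Each part lies *over* a window $w$ and is a copy of $T_w$.

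1. For each window $w$ and $h\in\{0,1,2\}$, add a part $X_w^h$ over $w$.
2. For each arrow $f\colon w\to w'$ and $0\le h<h'\le2$, add a part $A_f^{hh'}$ over $w$. Join its node $t$ to $t\in X_w^h$ and to $f(t)\in X_{w'}^{h'}$.
3. For arrows $f\colon w\to w'$ and $g\colon w'\to w''$, add a part $D_{f,g}$ over $w$. Join its node $t$ to the six nodes
$$t\in X_w^0,\quad t\in A_f^{01},\quad f(t)\in X_{w'}^1,\quad f(t)\in A_g^{12},\quad gf(t)\in X_{w''}^2,\quad t\in A_{gf}^{02}.$$
4. For each arrow $f\colon w\to w$ other than $1_w$, add parts $P_f,Q_f,R_f$ over $w$.
   - Join $t\in P_f$ to the copies of $t$ in $X_w^0$, $X_w^1$ and $A_f^{01}$.
   - Join $t\in Q_f$ to the copies of $t$ in $P_f$, $X_w^0$, $A_{1_w}^{01}$ and $X_w^1$.
   - Join $t\in R_f$ to the copies of $t$ in $P_f$, $X_w^0$ and $A_f^{01}$.
5. Color each node by its part and, in $X^0_{w(i,e)}$ with $i$ pinned, also by its mark. Call this colored graph the *core*. Number the colors $1,2,\dots$ independently of $T$. Attach a path of $j$ new nodes to each node of color $j$, and forget the colors.

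The neighbors of a node of $D_{f,g}$ induce a $6$-cycle. Those of a node of $Q_f$ induce a $4$-cycle, and those of a node of $R_f$ induce a triangle. So these nodes lie in $6$, $4$ and $3$ triangles, respectively. In each case, *two of the neighbors are adjacent whenever any edge joins their parts*.

A node $t\in P_f$ has five neighbors. It lies in five triangles if $f(t)\ne t$, and would lie in six if $f(t)=t$. Since the actions are free, the count is five.

**Lemma 3.** *Let $T$ be a marked diagram.*

*(a) For every marked diagram $T'$, we have $G(T)\cong G(T')$ if and only if $T\cong T'$.*

*(b) If $\mathrm{WL}^\triangle(H)=\mathrm{WL}^\triangle(G(T))$, then $H\cong G(T')$ for some marked diagram $T'$.*

*Proof.* We first recover the core. Delete, in rounds, all nodes of degree at most one. The round in which a node is deleted, if any, is determined by its stable color. The core of $G(T)$ has minimum degree at least two, so exactly the attached paths are deleted. A core node of color $j$ has exactly one deleted neighbor, which is deleted in round $j$. A node deleted in round $r$ has one neighbor that is in the core or deleted in round $r+1$. If $r>1$, it also has one neighbor deleted in round $r-1$. It has no other neighbors.

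(a) An isomorphism of marked diagrams induces one of graphs. Conversely, a graph isomorphism preserves the core and its colors. For an arrow $f\colon w\to w'$, the node $f(t)\in X^0_{w'}$ is reached from $t\in X_w^0$ by moving to the unique neighbor in
$$A_f^{01},\quad X_{w'}^1,\quad A_{1_{w'}}^{01},\quad X_{w'}^0,\tag{2}$$
in this order. So the isomorphism, restricted to the parts $X_w^0$, commutes with all arrows. It also preserves marks.

(b) The properties in the first paragraph depend only on stable colors, so they hold in $H$. Hence $H$ arises from a colored core by attaching paths as in step 5. Its colors define parts and marks, with the same numbers of nodes as in $G(T)$. Every statement of the form "each node of this part has exactly $r$ neighbors in that part", or "lies in exactly $r$ triangles", transfers from $G(T)$ to $H$. From now on, the names of parts refer to $H$.

For $f\colon w\to w'$, the part $A_f^{hh'}$ is perfectly matched to $X_w^h$, and each of its nodes has one neighbor in $X_{w'}^{h'}$. It therefore defines a map $f^{hh'}\colon X_w^h\to X_{w'}^{h'}$. If $f$ is an identity, this map is a bijection, because each node of the target also has exactly one neighbor in $A_f^{hh'}$.

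Each $t\in X_w^0$ has exactly one neighbor in $D_{f,g}$. That neighbor is adjacent to one node in each of six parts and to no other core node. Only six pairs of these parts can be joined by edges, and the neighbor lies in six triangles. So its six neighbors form the cycle of step 3, and
$$g^{12}\circ f^{01}=(gf)^{02}.\tag{3}$$

Put $T'_w=X_w^0$. Identify $X_w^1$ and $X_w^2$ with it through $1_w^{01}$ and $1_w^{02}$. By (3), $1_w^{12}$ becomes the identity as well. Applying (3) with one of the two arrows an identity gives $f^{01}=f^{02}=f^{12}$. Then (3) says that these maps respect composition, so $T'$ is a diagram.

Name each node of $A_f^{hh'}$ after its neighbor in $X_w^h$. Name each node of a part $D$, $P$, $Q$ or $R$ after its neighbor in $X^0_w$. We have shown that the edges of steps 2 and 3 are those prescribed for $T'$. The four triangles at $t\in Q_f$ force all four possible edges among its core neighbors. So these neighbors are the copies of $t$, and $t\in P_f$ is adjacent to $t\in X_w^1$. Likewise, the three triangles at $t\in R_f$ show that its core neighbors are the copies of $t$, and that $t\in P_f$ is adjacent to $t\in A_f^{01}$. Hence the edges of step 4 are also those prescribed for $T'$.

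Each $t\in P_f$ lies in five triangles, so $f(t)\ne t$. The action of $N_w$ on $T'_w$ is therefore free. It is transitive because $|T'_w|=|T_w|=|N_w|$.

Finally, each marked part has one node with each mark. The stable color of $t\in X^0_{w(i,\sigma)}$ determines the marks of its restrictions, since these are reached by the walks (2). So $(*)$ transfers from $T$ to $T'$. Thus $T'$ is a marked diagram and $H\cong G(T')$. □

### 4.4 Hiding the Solution from $k$-WL

**Lemma 4.** *For all solutions $x$ and $y$, $k$-WL does not distinguish $G(T^x)$ and $G(T^y)$.*

*Proof.* We let each attached path lie over the window of its core node, and map it along with that node.

Suppose that $\delta\pi=\omega+1_p$. By Lemma 1(b), $\Phi_\pi$ maps $T^x_w$ bijectively onto $T^y_w$ for every window $w$ that does not have $p$ as one of its two cells. These maps commute with arrows. They preserve marks, since $x$ and $y$ agree on pinned variables. All edges between parts are given by arrows. Hence $\Phi_\pi$ is an isomorphism between the subgraphs induced by the nodes over such windows.

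A window $(q,\sigma,\tau)$ *blocks* a row or column of the upper grid if one of its squares shares a point with $\sigma$ or $\tau$. A window blocks at most six rows and six columns. Since $\ell=6k+7$, any $k+1$ windows leave some row and some column unblocked.

Duplicator maintains a $1$-cochain $\pi$ and an upper square $p$ such that:

- $\delta\pi=\omega+1_p$;
- no window of a pebbled node blocks the row of $p$;
- every pair of pebbles lies on nodes $v$ and $\Phi_\pi(v)$.

Initially $\pi=0$ and $p=p_0$. These conditions make the pebbled map a partial isomorphism.

After Spoiler lifts a pair, at most $k$ pairs remain. For each window $w$, Duplicator picks a row and a column blocked neither by $w$ nor by a window of a remaining pebble. She walks from $p$ along its row to the chosen column, and then along that column to the chosen row. Let $p_w$ be the square she reaches, and let $\pi_w$ be $\pi$ plus the indicator of the edges crossed. Then $\delta\pi_w=\omega+1_{p_w}$.

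The walk stays in a row and a column that the remaining pebbles do not block. So no crossed edge is a face of a cell of their windows, and $\Phi_{\pi_w}$ agrees with $\Phi_\pi$ on those windows.

Duplicator's bijection maps the nodes over each window $w$ by $\Phi_{\pi_w}$. If Spoiler chooses a node over $w$, she continues with $\pi_w$ and $p_w$. All three conditions hold again. □

*Proof of Theorem 1.* Let $G_x=G(T^x)$. There are $O(|C|k^4)$ parts. Each has bounded size and is adjacent to a bounded number of others, so the degree is bounded. The attached paths bring the number of nodes to $O(|C|^2k^8)$. The stable color of a node determines the color of its core node and its position on the attached path, so stable color classes have bounded size. Every $T_w^x$ is found by searching the bounded set $E_w$, so the construction takes polynomial time.

Property 1 follows from Lemma 3(a) and the uniqueness in Lemma 2. Property 2 is Lemma 4. Property 3 follows from Lemma 3(b), Lemma 2 and Lemma 3(a). □

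## 5 Consequences for Expressive GNNs

We use the following result on choosing a unique solution.

**Lemma 5** (Hemaspaandra et al., 1996). *Suppose that a nondeterministic polynomial time machine accepts every satisfiable Boolean formula, and that on each such formula all accepting runs output one and the same satisfying assignment. Then the polynomial hierarchy collapses to its second level.*

**Theorem 2.** *Let $\phi$ be an intermediate graph embedding.*

*(a) Deciding whether $\phi$ identifies a given graph is coNP-hard.*

*(b) Computing the number of isomorphism types that have the same embedding as a given graph is #P-hard.*

*(c) If some maximal class for $\phi$ is in NP, then the polynomial hierarchy collapses to its second level.*

*All three statements remain true when only graphs of maximum degree at most $\Delta$ are considered.*

*Proof.* Let $\phi$ be bounded by $k$-WL, with $k\ge2$, and apply Theorem 1 with this $k$. By property 2, $\phi$ takes the same value on all graphs $G_y$. By property 3, it takes this value on no other graph, up to isomorphism. By property 1, the isomorphism types with this value correspond bijectively to the satisfying assignments of $C$. All of these graphs have degree at most $\Delta$.

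(a), (b) Given a formula $\psi(z)$, let
$$C(z,b)=(b\wedge\psi(z))\vee(\neg b\wedge z=0).$$
The all-zero assignment satisfies $C$, so we can compute $G_0$ in polynomial time. The other satisfying assignments correspond to those of $\psi$. Hence the number of isomorphism types with embedding $\phi(G_0)$ is one more than the number of satisfying assignments of $\psi$. In particular, $\phi$ identifies $G_0$ if and only if $\psi$ is unsatisfiable.

(c) Let $\mathcal G$ be a maximal class in NP. It contains exactly one isomorphism type for each value of $\phi$. So for a satisfiable formula $C$, exactly one satisfying assignment $x$ has $G_x\in\mathcal G$. Consider the machine that guesses a satisfying assignment $x$, computes $G_x$, guesses and checks a certificate for $G_x\in\mathcal G$, and outputs $x$. It meets the hypothesis of Lemma 5. □

By (a), the graphs that $\phi$ identifies have no characterization by efficiently checkable certificates unless NP = coNP. By (c), unless the hierarchy collapses, every efficiently recognizable class on which $\phi$ is maximally expressive can be enlarged. Neither statement requires $\phi$ itself to be efficiently computable.

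**Corollary 1.** *For every fixed $k\ge2$, deciding whether $k$-WL identifies a graph of maximum degree at most $\Delta$ is coNP-complete. This remains true if all stable color classes have size at most $\Delta$. Moreover, it is NP-hard to distinguish $n$-node graphs of WL dimension greater than $n^{1/9}$ from graphs of WL dimension at most $2$.*

*Proof.* Hardness is Theorem 2(a), whose instances have the required color classes. A graph that $k$-WL does not distinguish from $G$ has the same degree sequence. We can therefore guess such a graph, run $k$-WL, and verify non-isomorphism in polynomial time (Luks, 1982). This gives membership in coNP.

For the last claim, let $K$ be a constant such that $n\le K|C|^2k^8$ in Theorem 1. Use the reduction of Theorem 2(a) with $k=K|C|^2$, so that $n\le k^9$. If $\psi$ is unsatisfiable, then $\mathrm{WL}^\triangle$, and hence $2$-WL, identifies $G_0$. Otherwise $k$-WL does not identify $G_0$, and $k\ge n^{1/9}$. □

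A *canonization* for $\phi$ maps each graph $G$ to a graph $r(G)$ with $\phi(r(G))=\phi(G)$, such that $\phi(G)=\phi(H)$ implies $r(G)\cong r(H)$.

**Corollary 2.** *Unless the polynomial hierarchy collapses, no intermediate embedding has a polynomial time canonization. Under the same assumption, if an intermediate embedding is computable in polynomial time, then no algorithm recovers from $\phi(G)$ a graph with this embedding in time polynomial in $|V(G)|$.*

*Proof.* Let $r$ be a polynomial time canonization. The class $\{G\mid G\cong r(G)\}$ is in NP. It contains exactly one isomorphism type for each value of $\phi$, so Theorem 2(c) applies. For the second claim, computing $\phi$ and then recovering a graph would be a polynomial time canonization. □

Corollary 2 applies to $k$-WL for every fixed $k\ge2$. So the inversion theorem of Otto (1997) for WL extends to no higher dimension, unless the hierarchy collapses.

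## 6 Conclusion

We showed that the satisfying assignments of any satisfiable circuit form one equivalence class for every architecture between WL with triangle counts and $k$-WL. For plain MPNNs, the identified graphs can be recognized and the embeddings inverted in polynomial time. With one triangle count per node, both tasks become intractable under standard complexity assumptions. This supports the approach of Bause et al. (2025), who fix a well-understood class first and then design a network for it. It also shows that exact characterizations for standard higher-order models meet this barrier already in a class of bounded expansion.

Our results are worst-case statements, and the constant $\Delta$ is large. We do not know the smallest color class size at which identification becomes hard, or whether hardness persists at the degrees that occur in molecules. We also do not cover architectures that cannot count triangles on all graphs, such as CAT applied beyond outerplanar inputs, or architectures that no $k$-WL test bounds.
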